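\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bag}{\mathfrak{b}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Prop}{\mathbb{G}}
\newcommand{\ITD}{\mathsf{ITD}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\Leaf}{\mathtt{Leaf}}
\newcommand{\Jn}{\mathtt{Join}}
\newcommand{\Lbl}{\mathrm{Lbl}}
\newcommand{\CAN}{\mathrm{CAN}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\xinit}{x_{\mathrm{init}}}

\title{A Short Proof of the State Canonization Theorem in\\ Width-Based Automated Theorem Proving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

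\begin{abstract}
In width-based automated theorem proving, a conjecture is tested on all graphs of treewidth at most $k$ by exploring the states of a dynamic programming algorithm, called a DP-core. State canonization shrinks this search by identifying states that differ only in the names of their labels. De Oliveira Oliveira and Urmian showed that, for a coherent interface-respecting DP-core with identity cleaning and a witness action, a canonized refutation exists if and only if some graph of treewidth at most $k$ lacks the property defined by the core.

We give a short, self-contained proof of this theorem under the same hypotheses. Instead of composing partial relabelings of states, we permute the labels in the tree decompositions themselves. Soundness becomes a closure property, and completeness becomes a two-case induction on the size of a decomposition. The argument does not use the completeness theorem for uncanonized refutations, and it leaves two of the axioms of a witness action unused.
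\end{abstract}

\section{Introduction}

Given a graph property and a number $k$, width-based automated theorem proving asks whether the property holds for every graph of width at most $k$. For treewidth, de Oliveira Oliveira and Vadiee~\cite{OV23} approach this question through \emph{DP-cores}. These are dynamic programming algorithms that read a tree decomposition, written as a term over $k+1$ reusable vertex labels, and compute a state at each node. A \emph{refutation} is a derivation of a rejecting state from the initial state.

The names of the labels carry no information about the graph, so a search for a refutation may meet up to $(k+1)!$ versions of one state. \emph{State canonization}, introduced in~\cite{OV24} and developed in full by de Oliveira Oliveira and Urmian~\cite{OU26}, replaces each derived state by its least version. The technique is implemented in the tool \textsc{TreeWidzard}~\cite{TW26}. Its justification is the main theorem of~\cite{OU26}, numbered 27 there. For a coherent interface-respecting DP-core with identity cleaning and a witness action, it says that a canonized refutation exists exactly when there is a counterexample of treewidth at most $k$.

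\subsection{Our Results}

We give a simpler proof of this theorem, with the same hypotheses and conclusion (Theorem~\ref{thm:main}). The argument occupies Section~\ref{sec:proof}. The material before it restates the definitions, together with the standard fact that the terms describe exactly the graphs of treewidth at most $k$. We prove that fact in the appendix, so no outside result is needed.

The proof in~\cite{OU26} relabels states by injections whose domain is the current set of labels. This set changes along a derivation, so the injections have to be extended, restricted and composed differently for each of the four inference rules, with checks that each expression is defined. For soundness, a decomposition is rebuilt by a four-case induction that carries an auxiliary injection and an annotation of all subterms (Lemma~22 and Theorem~23 there). For completeness, an uncanonized refutation is obtained from a theorem of~\cite{OV23} and is translated step by step in a second four-case argument. Five further lemmas support these two parts.

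We let a permutation $g$ of all $k+1$ labels act on a whole term $\tau$ by substitution. The renamed term $g\tau$ is always defined, and it has the same size and builds the same graph as $\tau$. We use the witness action just once, to show that the relabeled versions of the state of $\tau$ are the states of the terms $g\tau$ (Lemma~\ref{lem:renaming}). Soundness follows, since no inference can then leave the set of states of terms. Completeness comes from two identities between terms, in which $a$ is any unary instruction:
\[
a(\sigma)=g^{-1}\bigl((ga)(g\sigma)\bigr),
\qquad
\Jn(\sigma,\sigma')=g^{-1}\,\Jn\bigl(g\sigma,\;(gh^{-1})(h\sigma')\bigr).
\]
If $g$ and $h$ are chosen so that $g\sigma$ and $h\sigma'$ have canonical states, the right-hand sides are precisely the inference rules of a canonized refutation.

In this way we never compose partial injections, treat the three unary instructions separately, or pass through uncanonized refutations. We also do not use finality invariance or label support transport, two axioms on which the proof in~\cite{OU26} relies. The correctness of the canonized search, and of its combination with early pruning for subgraph-closed premises, follows in a few more lines for cores satisfying the same hypotheses (Corollaries~\ref{cor:search} and~\ref{cor:pruning}).

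The definitions and results are those of~\cite{OV23,OV24,OU26}. Our contribution is the proof, and its ingredients are standard. Searching a symmetric transition system through orbit representatives is classical in model checking~\cite{ID96,CEFJ96,ES96}. Kalampakas~\cite{K26} uses such a reduction with binary operations to compute the pattern width of a given graph. The action of a group on terms, and the fact that equivariant transitions give an equivariant evaluation map, are basic in the theory of nominal automata; see~\cite{BKL14} for words and~\cite{NTS22} for trees. Lemma~\ref{lem:renaming} is the form that this fact takes for DP-cores.

\section{Preliminaries}

\par\medskip\noindent\textbf{Basic notation.}
We write $[n]=\{1,\dots,n\}$, so that $[0]=\emptyset$. For a width $k\in\mathbb{N}$, a \emph{label} is an element of $[k+1]$ and a \emph{bag} is a set of labels. The letters $g$ and $h$ always denote permutations of $[k+1]$, and $\id$ is the identity on $[k+1]$.

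\par\medskip\noindent\textbf{Graphs and treewidth.}
Graphs are finite, undirected and loopless. They may be empty and may have parallel edges. A \emph{tree decomposition} of $G$ is a tree with a set $X_t\subseteq V(G)$ at each node $t$, such that the two ends of each edge lie in a common set, and the nodes whose sets contain any given vertex form a nonempty subtree. Its width is at most $k$ if $|X_t|\le k+1$ for all $t$. A graph has \emph{treewidth} at most $k$ if it has such a decomposition.

\section{Instructive Dynamic Programming Cores}

We recall the framework of~\cite{OV23,OU26}. It builds graphs in which the labels of a bag $\bag$ are placed on distinct vertices. There are three kinds of \emph{unary instruction}, where $u$ and $v$ are distinct labels.
\begin{center}
\begin{tabular}{llll}
\hline
instruction $a$ & applies to $\bag$ if & new bag $a(\bag)$ & effect on the graph\\
\hline
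$\mathtt{IntroVertex}\{u\}$ & $u\notin\bag$ & $\bag\cup\{u\}$ & add a vertex labeled $u$\\
$\mathtt{ForgetVertex}\{u\}$ & $u\in\bag$ & $\bag\setminus\{u\}$ & take the label $u$ off its vertex\\
$\mathtt{IntroEdge}\{u,v\}$ & $u,v\in\bag$ & $\bag$ & add an edge with ends labeled $u,v$\\
\hline
\end{tabular}
\end{center}
The set $\ITD_k$ of \emph{$k$-instructive tree decompositions}, or \emph{terms} for short, is defined inductively, along with the bag $B(\tau)$ and the graph $\Gr(\tau)$ of each term $\tau$.
\begin{enumerate}
\item $\Leaf$ is a term. Its bag and its graph are empty.
\item If $\sigma$ is a term and $a$ applies to $B(\sigma)$, then $a(\sigma)$ is a term, with bag and graph as in the table.
\item If $\sigma$ and $\sigma'$ are terms with the same bag, then $\Jn(\sigma,\sigma')$ is a term with that bag. Its graph is the disjoint union of $\Gr(\sigma)$ and $\Gr(\sigma')$ with equally labeled vertices identified.
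\end{enumerate}
The following fact from~\cite{OV23} is a version of the existence of nice tree decompositions~\cite{K94}. A proof is in Appendix~\ref{app:terms}.

\begin{lemma}\label{lem:treewidth}
The graphs of treewidth at most $k$ are, up to isomorphism, the graphs $\Gr(\tau)$ with $\tau\in\ITD_k$.
\end{lemma}

\begin{definition}[DP-Core]
A \emph{DP-core with identity cleaning} $\D$ specifies the following data $\D[k]$ for each $k\in\mathbb{N}$:
\begin{enumerate}
\item a decidable set $\W_k$ of binary strings, called \emph{witnesses}, some of which are declared \emph{final};
\item a finite set $\Leaf\subseteq\W_k$;
\item finite sets $a(w)\subseteq\W_k$ and $\Jn(w,w')\subseteq\W_k$, for all unary instructions $a$ and all $w,w'\in\W_k$.
\end{enumerate}
\end{definition}

The definition in~\cite{OU26} also lists a cleaning function, here the identity, and an invariant function, which plays no role in the theorem.

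A \emph{state} is a pair $(\bag,S)$ consisting of a bag and a finite set $S\subseteq\W_k$. It is \emph{inconsistent} if no witness in $S$ is final. The \emph{initial state} is $\xinit=(\emptyset,\Leaf)$, and the \emph{operations} on states are
\begin{align*}
a(\bag,S)&=\Bigl(a(\bag),\ \bigcup_{w\in S}a(w)\Bigr)\qquad\text{if $a$ applies to $\bag$},\\
\Jn\bigl((\bag,S),(\bag,S')\bigr)&=\Bigl(\bag,\ \bigcup_{w\in S,\,w'\in S'}\Jn(w,w')\Bigr).
\end{align*}
The \emph{state of a term} is obtained by evaluating it:
\[
\st(\Leaf)=\xinit,\qquad \st(a(\sigma))=a(\st(\sigma)),\qquad \st(\Jn(\sigma,\sigma'))=\Jn(\st(\sigma),\st(\sigma')).
\]
Thus the bag of $\st(\tau)$ is $B(\tau)$, and its witness set is the dynamization of $\tau$ in the sense of~\cite{OU26}.

We say that $\D[k]$ \emph{accepts} $\tau\in\ITD_k$ if $\st(\tau)$ is not inconsistent. The property $\Prop(\D)$ consists of the graphs isomorphic to $\Gr(\tau)$ for some $k$ and some term $\tau$ accepted by $\D[k]$.

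\begin{definition}[Coherency]
The core $\D$ is \emph{coherent} if, for all $k,k'$ and all $\tau\in\ITD_k$ and $\tau'\in\ITD_{k'}$ with isomorphic graphs, $\D[k]$ accepts $\tau$ exactly when $\D[k']$ accepts $\tau'$.
\end{definition}

For a coherent core, one accepted term for a graph forces all its terms to be accepted. Hence, for every $\tau\in\ITD_k$,
\begin{equation}\label{eq:coherent}
\st(\tau)\text{ is inconsistent}\quad\Longleftrightarrow\quad\Gr(\tau)\notin\Prop(\D).
\end{equation}

\section{Symmetry Breaking by Renaming Terms}

From now on $k$ is fixed. Sections~\ref{sec:actions} and~\ref{sec:refutations} restate Definitions 15, 17, 21, 24 and 26 of~\cite{OU26} in our notation. Section~\ref{sec:proof} proves the theorem.

\subsection{Relabelings and Witness Actions}\label{sec:actions}

Each witness $w$ comes with the set $\Lbl(w)\subseteq[k+1]$ of labels that it mentions. A state $(\bag,S)$ is \emph{well-formed} if $\Lbl(w)\subseteq\bag$ for all $w\in S$. A core is \emph{interface-respecting} if, at every width, the initial state is well-formed and the operations take well-formed states to well-formed states.

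A \emph{relabeling} is an injection $f$ from a bag into $[k+1]$. If the labels of a unary instruction $a$ lie in $\dom(f)$, then $fa$ is the instruction obtained from $a$ by replacing each label $u$ by $f(u)$.

\begin{definition}[Witness Action]
A \emph{witness action} assigns a witness $f\cdot w$ to each relabeling $f$ and each witness $w$ with $\Lbl(w)\subseteq\dom(f)$. It is applied to sets of witnesses elementwise. The following axioms are required whenever the expressions in them are defined.
\begin{itemize}
\item[\textup{(A1)}] Finality invariance: $f\cdot w$ is final if and only if $w$ is final.
\item[\textup{(A2)}] Label support transport: $\Lbl(f\cdot w)=f(\Lbl(w))$.
\item[\textup{(A3)}] Inverse: $f^{-1}\cdot(f\cdot w)=w$.
\item[\textup{(A4)}] Composition: $(f\circ f')\cdot w=f\cdot(f'\cdot w)$.
\item[\textup{(A5)}] Extension invariance: $f'\cdot w=f\cdot w$ if $f'$ extends $f$.
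\item[\textup{(A6)}] Consistency: $f\cdot a(w)=(fa)(f\cdot w)$ and $f\cdot\Jn(w,w')=\Jn(f\cdot w,f\cdot w')$.
\end{itemize}
\end{definition}

For example, a witness for $r$-colorability is a partition of the bag into at most $r$ color classes, and $f$ acts by replacing each class by its image.

For a well-formed state $x=(\bag,S)$ and a relabeling $f$ with $\bag\subseteq\dom(f)$, put $f\cdot x=(f(\bag),f\cdot S)$. We call the states $f\cdot x$ with $\dom(f)=\bag$ the \emph{copies} of $x$.

\subsection{Canonical States and Canonized Refutations}\label{sec:refutations}

Fix a total order on $\W_k$. Compare bags, and likewise finite witness sets, lexicographically as increasing sequences. Compare states by their bags first and their witness sets second. The least copy of a well-formed state $x$ is denoted $\CAN(x)$. A state $x$ is \emph{canonical} if it is well-formed and $\CAN(x)=x$. Because bags are compared first, a canonical state whose bag has $r$ elements has bag $[r]$.

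\begin{definition}[Canonized Refutation]\label{def:refutation}
A \emph{canonized derivation} is a sequence $x_0,\dots,x_m$ of canonical states in which $x_0=\xinit$ and each $x_i$ with $i\ge1$ is a copy of one of the following:
\begin{enumerate}
\item $a(x_j)$, where $j<i$ and $a$ is a unary instruction that applies to the bag of $x_j$;
\item $\Jn(x_j,\pi\cdot x_l)$, where $j,l<i$, the states $x_j$ and $x_l$ have the same bag, and $\pi$ is a permutation of that bag.
\end{enumerate}
It is a \emph{canonized $(k,\D)$-refutation} if $x_m$ is inconsistent.
\end{definition}

\subsection{Renamed Terms and the Main Theorem}\label{sec:proof}

In the next two lemmas, $\D$ is an interface-respecting DP-core with identity cleaning and a witness action.

For a permutation $g$ of $[k+1]$ and a term $\tau$, the \emph{renaming} $g\tau$ is obtained by replacing every unary instruction $a$ in $\tau$ by $ga$. The rules for forming terms and their graphs only test labels for equality. So $g\tau$ is a term with bag $g(B(\tau))$, and $\Gr(g\tau)$ is isomorphic to $\Gr(\tau)$. Renaming keeps the number of nodes, and $g(h\tau)=(gh)\tau$.

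\begin{lemma}[Copies are renamings]\label{lem:renaming}
For every term $\tau$, the state $\st(\tau)$ is well-formed, and for every permutation $g$,
\begin{equation}\label{eq:renaming}
\st(g\tau)=g|_{B(\tau)}\cdot\st(\tau).
\end{equation}
The copies of $\st(\tau)$ are exactly the states $\st(g\tau)$, and exactly one of these states is canonical, namely $\CAN(\st(\tau))$.
\end{lemma}

\begin{proof}
States of terms are well-formed because $\D$ is interface-respecting. By (A5), equation~\eqref{eq:renaming} is therefore equivalent to $\st(g\tau)=g\cdot\st(\tau)$, which we prove by induction on $\tau$.

A witness $w\in\Leaf$ mentions no label, and both $g$ and $\id$ extend the empty relabeling. Using (A5), (A4) and (A3) in turn, we get $g\cdot w=\id\cdot w=\id\cdot(\id\cdot w)=w$. Thus $g\cdot\xinit=\xinit$, which is the base case. Since $g$ is defined on all labels, (A6) holds for $g$ and all witnesses. Taking unions over witnesses gives
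\[
g\cdot a(x)=(ga)(g\cdot x),\qquad g\cdot\Jn(x,y)=\Jn(g\cdot x,g\cdot y),
\]
and these identities are the induction step.

Every injection from $B(\tau)$ into $[k+1]$ extends to a permutation. So by~\eqref{eq:renaming}, the copies of $\st(\tau)$ are the states $\st(g\tau)$. Each $g\tau$ has the same renamings as $\tau$, so all these states have the same set of copies. The least of them is therefore canonical, and the others are not.
\end{proof}

\begin{lemma}[Derivable states]\label{lem:derivable}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Every entry of a canonized derivation is the state of a term.
\item[\textup{(ii)}] If $\st(\tau)$ is canonical, then it ends a canonized derivation whose entries are states of renamed subterms of $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set of states of terms contains $\xinit$ and is closed under the operations, by the definition of $\st$. It is closed under taking copies by Lemma~\ref{lem:renaming}. Each step in Definition~\ref{def:refutation} consists only of applying an operation and taking copies.

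(ii) We use induction on the number of nodes of $\tau$. For $\tau=\Leaf$, take the derivation with the single entry $\xinit$. Otherwise $\tau$ is $a(\sigma)$ or $\Jn(\sigma,\sigma')$. By Lemma~\ref{lem:renaming}, choose $g$ such that $\st(g\sigma)$ is canonical, and let $R$ be the derivation given by induction for $g\sigma$. Since $\tau=g^{-1}(g\tau)$, the canonical state $\st(\tau)$ is a copy of $\st(g\tau)$.

If $\tau=a(\sigma)$, then $\st(g\tau)=(ga)(\st(g\sigma))$, so we may append $\st(\tau)$ to $R$.

If $\tau=\Jn(\sigma,\sigma')$, choose also $h$ such that $\st(h\sigma')$ is canonical, and let $R'$ be the derivation given by induction for $h\sigma'$. Being canonical, $\st(g\sigma)$ and $\st(h\sigma')$ both have bag $[r]$, where $r=|B(\tau)|$. That is, $g(B(\tau))=h(B(\tau))=[r]$, so $gh^{-1}$ restricts to a permutation $\pi$ of $[r]$. By~\eqref{eq:renaming}, we have $\st(g\sigma')=\pi\cdot\st(h\sigma')$, and hence
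\[
\st(g\tau)=\Jn\bigl(\st(g\sigma),\ \pi\cdot\st(h\sigma')\bigr).
\]
So we may take $R$, then $R'$ without its first entry $\xinit$, and then $\st(\tau)$.

In both cases the entries have the required form, because a renamed subterm of $g\sigma$ or $h\sigma'$ is a renamed subterm of $\tau$.
\end{proof}

\begin{theorem}[{\cite[Theorem 27]{OU26}}]\label{thm:main}
Let $k\in\mathbb{N}$, and suppose that the DP-core $\D$ is coherent and interface-respecting and has identity cleaning and a witness action. A canonized $(k,\D)$-refutation exists if and only if there is a graph of treewidth at most $k$ outside $\Prop(\D)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:derivable}(i), the last entry of a canonized refutation is $\st(\tau)$ for some $\tau\in\ITD_k$. The graph $\Gr(\tau)$ has treewidth at most $k$ by Lemma~\ref{lem:treewidth}, and it lies outside $\Prop(\D)$ by~\eqref{eq:coherent}.

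Conversely, given such a graph, Lemma~\ref{lem:treewidth} provides $\tau\in\ITD_k$ with $\Gr(\tau)\notin\Prop(\D)$. Renaming preserves the graph up to isomorphism, so by Lemma~\ref{lem:renaming} we may assume that $\st(\tau)$ is canonical. This state is inconsistent by~\eqref{eq:coherent}, and it ends a canonized derivation by Lemma~\ref{lem:derivable}(ii).
\end{proof}

\subsection{The Canonized Search}

Let $C$ be the least set of states that contains $\xinit$ and is closed under
\[
x\mapsto\CAN(a(x))\qquad\text{and}\qquad(x,y)\mapsto\CAN(\Jn(x,\pi\cdot y)),
\]
with the side conditions of Definition~\ref{def:refutation}. Algorithm~1 of~\cite{OU26} enumerates $C$ breadth first and stops if it meets an inconsistent state. If $\W_k$ is finite, then $C$ is finite and the search terminates. The next corollary shows that its answer is correct, as in~\cite[Theorem 29]{OU26}.

\begin{corollary}\label{cor:search}
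Under the hypotheses of Theorem~\ref{thm:main}, $C$ is the set of canonical states of terms. It contains an inconsistent state if and only if there is a graph of treewidth at most $k$ outside $\Prop(\D)$.
\end{corollary}

\begin{proof}
The state $\xinit$ is canonical, since $\Leaf$ is its own only renaming. By Lemma~\ref{lem:renaming}, both rules take states of terms to canonical states of terms. So every member of $C$ is such a state.

Conversely, each step of a canonized derivation ends by taking a canonical copy of the state $z$ of some term, and this copy is $\CAN(z)$ by Lemma~\ref{lem:renaming}. Hence all entries of canonized derivations lie in $C$. By Lemma~\ref{lem:derivable}(ii), these include all canonical states of terms. Thus $C$ is also the set of last entries of canonized derivations, and the second claim is Theorem~\ref{thm:main}.
\end{proof}

\section{Early Pruning}

To test an implication $\Prop(\D_1)\to\Prop(\D_2)$, the two cores are run side by side on triples $(\bag,S_1,S_2)$. Operations and relabelings act on each witness set separately, and triples are ordered lexicographically, bag first. Definition~\ref{def:refutation} and the proofs of Lemmas~\ref{lem:renaming} and~\ref{lem:derivable} apply to triples without change.

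A triple \emph{satisfies the premise} if $S_1$ contains a final witness. It is \emph{inconsistent} if, in addition, $S_2$ contains none. Early pruning discards the triples that do not satisfy the premise. The next corollary shows that this is compatible with canonization, which is the content of~\cite[Theorem 34]{OU26}.

\begin{corollary}\label{cor:pruning}
Let $\D_1$ and $\D_2$ satisfy the hypotheses of Theorem~\ref{thm:main}, and let $\Prop(\D_1)$ be closed under subgraphs. There is a graph of treewidth at most $k$ in $\Prop(\D_1)\setminus\Prop(\D_2)$ if and only if some canonized derivation of triples, all satisfying the premise, ends in an inconsistent triple.
\end{corollary}

\begin{proof}
By~\eqref{eq:coherent}, the triple $\st(\tau)$ satisfies the premise exactly when $\Gr(\tau)\in\Prop(\D_1)$, and it is inconsistent exactly when $\Gr(\tau)\in\Prop(\D_1)\setminus\Prop(\D_2)$. So a derivation as in the statement yields such a graph by Lemmas~\ref{lem:derivable}(i) and~\ref{lem:treewidth}.

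Conversely, take a term $\tau$ for such a graph, renamed so that $\st(\tau)$ is canonical. Lemma~\ref{lem:derivable}(ii) gives a canonized derivation that ends in the inconsistent triple $\st(\tau)$. Each entry is $\st(g\sigma)$ for some permutation $g$ and some subterm $\sigma$ of $\tau$. No instruction deletes a vertex or an edge, or identifies two vertices of the same argument. So $\Gr(g\sigma)$ is isomorphic to a subgraph of $\Gr(\tau)$ and lies in $\Prop(\D_1)$. Hence every entry satisfies the premise.
\end{proof}

\section{Conclusion}

Under the hypotheses of Theorem~\ref{thm:main}, relabeling the state of a term amounts to renaming the term, and both directions of the theorem follow from this. The proof also shows which axioms a witness action really needs. Axioms (A1) and (A2) were never used, and (A3) and (A4) served only to show that the identity fixes the witnesses in $\Leaf$. To apply the theorem to a new coherent interface-respecting core with identity cleaning, it is therefore enough to check this last condition together with (A5) and (A6).

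\begin{thebibliography}{99}

\bibitem{BKL14}
M.~Boja\'nczyk, B.~Klin, and S.~Lasota.
Automata theory in nominal sets.
\emph{Logical Methods in Computer Science}, 10(3), 2014.

\bibitem{CEFJ96}
E.~M. Clarke, R.~Enders, T.~Filkorn, and S.~Jha.
Exploiting symmetry in temporal logic model checking.
\emph{Formal Methods in System Design}, 9:77--104, 1996.

\bibitem{OU26}
M.~de Oliveira Oliveira and S.~Urmian.
State canonization and early pruning in width-based automated theorem proving.
arXiv:2605.11025, 2026.

\bibitem{TW26}
M.~de Oliveira Oliveira and S.~Urmian.
TreeWidzard: An engine for width-based dynamic programming and automated theorem proving.
arXiv:2605.09732, 2026.

\bibitem{OV23}
M.~de Oliveira Oliveira and F.~Vadiee.
From width-based model checking to width-based automated theorem proving.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 37(5), 2023. Full version: arXiv:2205.10995.

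\bibitem{OV24}
M.~de Oliveira Oliveira and F.~Vadiee.
State canonization and early pruning in width-based automated theorem proving.
In \emph{FSCD 2024}, volume 299 of \emph{LIPIcs}, pages 33:1--33:17, 2024.

\bibitem{ES96}
E.~A. Emerson and A.~P. Sistla.
Symmetry and model checking.
\emph{Formal Methods in System Design}, 9:105--131, 1996.

\bibitem{ID96}
C.~N. Ip and D.~L. Dill.
Better verification through symmetry.
\emph{Formal Methods in System Design}, 9:41--75, 1996.

\bibitem{K26}
A.~Kalampakas.
Width-bounded equational derivations for finite graph expressions.
arXiv:2609.08325, 2026.

\bibitem{K94}
T.~Kloks.
\emph{Treewidth: Computations and Approximations}, volume 842 of \emph{LNCS}. Springer, 1994.

\bibitem{NTS22}
R.~Nakanishi, Y.~Takata, and H.~Seki.
Active learning for deterministic bottom-up nominal tree automata.
arXiv:2208.08319, 2022.

\end{thebibliography}

\appendix

\section{Terms and Treewidth}\label{app:terms}

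We include the standard proof of Lemma~\ref{lem:treewidth}, which~\cite{OU26} quotes from~\cite{OV23}. It does not involve DP-cores.

\begin{proof}[Proof of Lemma~\ref{lem:treewidth}]
We first show by induction that $\Gr(\tau)$ has a tree decomposition of width at most $k$ whose root holds exactly the labeled vertices. For $\Leaf$, take one node with the empty set. Otherwise, take such decompositions for the one or two arguments of $\tau$, and attach their roots to a new root holding the labeled vertices of $\Gr(\tau)$. This root covers any new vertex or edge. Each old vertex in it lies in the root of every argument, and a join identifies only such vertices. So the nodes containing any given vertex still form a subtree.

Conversely, take a rooted tree decomposition of $G$ of width at most $k$. Assign each edge of $G$ to one node whose set contains both its ends. Let $G_t$ consist of the vertices occurring at or below $t$ and the edges assigned at or below $t$. We claim that for every injection $\lambda:X_t\to[k+1]$, some term builds $G_t$ with exactly the vertices of $X_t$ labeled, according to $\lambda$. At the root, this gives a term for $G$.

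We prove the claim from the leaves upward. For each child $s$ of $t$, extend $\lambda|_{X_s\cap X_t}$ to an injection $X_s\to[k+1]$ and take the corresponding term for $G_s$. Forget the labels of $X_s\setminus X_t$, and then introduce vertices with the labels $\lambda(X_t\setminus X_s)$. By the subtree condition, $X_t\setminus X_s$ is disjoint from $V(G_s)$. So the resulting term builds $G_s$ together with the remaining vertices of $X_t$, with $X_t$ labeled by $\lambda$. By the same condition, the graphs obtained from different children share only the vertices of $X_t$. Join all these terms; if $t$ has no children, start instead from $\Leaf$ and introduce vertices with the labels $\lambda(X_t)$. Introducing the edges assigned to $t$ now gives $G_t$.
\end{proof}

\end{document}
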